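# Directed Landscape Asymptotics for the Alignment of Uniform Random Sequences by Rare Seeds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We align two independent uniform random sequences of length $n$ by chaining non-overlapping seeds. A seed is a pair of windows of length $q$ whose letterwise difference lies in a prescribed set. Let $1/k$ be the probability of a seed. Suppose that $k$ lies between $n^{1/2}$ and $n^2$, with margins that are a fixed power of $q\log n$. We prove that the optimal scores of near-diagonal pairs of substrings, with explicit centering and scale, converge in finite-dimensional distributions to the directed landscape. In particular, the score has Tracy–Widom fluctuations. All correlations between matches are retained. The alphabet may be fixed, as for DNA, if $q$ grows logarithmically. The case $q=1$ contains the ordinary longest common subsequence over a growing alphabet.

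---

Long biological sequences are commonly compared in two stages. One first locates short, highly similar pairs of windows, called seeds, and then selects as many as possible that occur in the same order in both sequences. To judge the resulting score, one needs its distribution for unrelated sequences. If a seed is a pair of equal letters, the score is the length of the longest common subsequence (LCS). If it is a pair of equal words of length $q$, one obtains the block LCS of Benson, Levy and Shalom [1]. Spaced seeds [2] require agreement only at selected positions.

Even the ordinary LCS of two uniform words over $c$ letters is hard to analyze. Its mean grows linearly [3], and Kiwi, Loebl and Matoušek showed that the growth constant is asymptotic to $2/\sqrt c$ [4]. For fixed $c$, Houdré and Işlak obtained a Gaussian limit under a lower bound on the variance [5]. The difficulty is that $n^2$ match indicators are generated by only $2n$ letters, so they are dependent at all distances.

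The Bernoulli matching (BM) model replaces these indicators by independent ones. Its growth constant is $2/(1+\sqrt c)$ [6,7]. Majumdar and Nechaev [8] derived its Tracy–Widom fluctuations from Johansson's theorem [9]. They also argued, without estimating the correlations, that the result carries over to the true LCS as $c\to\infty$. Priezzhev and Schütz found the exact BM distribution [10]. Basdevant and Gerin solved the version with prescribed gaps between independent points [11].

For Poisson points, the Tracy–Widom law [12] has been strengthened by Dauvergne and Virág [13] to convergence of the whole field of scores to the directed landscape [14]. Dauvergne and Zhang characterized this limit [15]. Their Remark 1.6 reports recent universality preprints for many further models. The models named there have independent local noise, and we do not use those preprints.

This Letter extends the result of [8] in three ways. It treats actual sequences, it allows general rare seeds and hence fixed alphabets, and it gives the joint law of the scores.

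Let the alphabet be an abelian group $G$ of order $c$. Let $\alpha_i,\beta_j$ $(i,j\in\mathbb Z)$ be independent uniform letters. The *cell* $(i,j)$ is the square $[i-1,i]\times[j-1,j]$, in column $i$ and row $j$. In the *word model* it carries the value $\xi_{ij}=\alpha_i-\beta_j$. In the *BM model* the $\xi_{ij}$ are independent and uniform.

Choose any nonempty $\mathcal P\subset G^q$ and put $k=c^q/|\mathcal P|$. The square $[i,i+q]\times[j,j+q]$ *reads* its $q$ diagonal cells. It is a *seed* if
$$(\xi_{i+1,j+1},\dots,\xi_{i+q,j+q})\in\mathcal P .$$
A *chain* is a sequence of seeds in which the upper corner of each is coordinatewise at most the lower corner of the next. Let $L(z,z')$ be the greatest length of a chain in the rectangle $[z,z']$, and let $L_n=L((0,0),(n,n))$.

The constants come from a one-dimensional problem. In an i.i.d. uniform sequence $\zeta_1,\zeta_2,\dots$, let $X$ be the first $u\ge1$ with $(\zeta_u,\dots,\zeta_{u+q-1})\in\mathcal P$. Define
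$$\lambda=P(X=q),\qquad \theta=\frac{P(X\le q)}{\lambda}-q,\qquad g=2q-1-2\theta,\qquad N=\frac{n}{\lambda^{-1/2}+g}.\tag{1}$$
Thus $\lambda$ is the rate of clumps of seeds, in the sense of [16]. Put $z(x,t)=(\lfloor tn+2x\lambda^{-1/2}N^{2/3}\rfloor,\lfloor tn\rfloor)$ and, for $s<t$,
$$\mathcal L_n(x,s;y,t)=\frac{L(z(x,s),z(y,t))-2N(t-s)-2N^{2/3}(y-x)}{N^{1/3}}.\tag{2}$$

**Theorem.** *There is an absolute constant $A$ with the following property. Let $G,q,\mathcal P$ depend on $n$ in any way such that*
$$\Lambda^{A}\sqrt n\le k\le \Lambda^{-A}n^2,\qquad\text{where }\Lambda=q\lceil\log^2n\rceil.\tag{3}$$
*Then, in both the word model and the BM model, $\mathcal L_n$ converges in finite-dimensional distributions to the directed landscape $\mathcal L$. In particular, $(L_n-2N)/N^{1/3}$ converges to the GUE Tracy–Widom law.*

For the ordinary LCS we have $q=1$, $\mathcal P=\{0\}$ and $N=n/(1+\sqrt c)$. The prediction of [8] therefore holds, along with its multipoint extension, whenever $n^{1/2+\delta}\le c\le n^{2-\delta}$ for some $\delta>0$.

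For exact matches of length $q\ge2$, one finds $\lambda=(c-1)c^{-q-1}$ and $\theta=1/(c-1)$. For four equally likely letters and $n^{1/2+\delta}\le4^q\le n^{2-\delta}$, the theorem thus holds with
$$N=\frac{n}{2^{q+1}/\sqrt3+2q-5/3}.$$
When $4^q\ll n^{4/5}$, even the term $5/3$ moves the center by more than the fluctuations.

We use the following two results about $\mathcal L$.

**(I)** [13] Let $L^{\rm P}$ be the longest-chain length for a planar Poisson process of unit intensity. As $N\to\infty$,
$$N^{-1/3}\Big[L^{\rm P}\big((sN+2xN^{2/3},sN),(tN+2yN^{2/3},tN)\big)-2N(t-s)-2N^{2/3}(y-x)\Big]$$
converges in law to $\mathcal L(x,s;y,t)$, uniformly on compact subsets of $\{s<t\}$. The variable $\mathcal L(0,0;0,1)$ has the GUE Tracy–Widom law.

**(II)** [15, Theorem 1.1 and Remark 1.2(3)] Let $\mathcal M(x,s;y,t)$, $s<t$, be a real random function whose arguments range over a countable dense subset of $\mathbb R$. Suppose that:

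- $\mathcal M(o;p)+\mathcal M(p;p')\le\mathcal M(o;p')$ for points with increasing times;
- the functions $\mathcal M(\cdot,s_i;\cdot,s_{i+1})$ are independent for $s_1<s_2<\cdots$;
- $\max_a[f_a+\mathcal M(x_a,s;\cdot,t)]$ has the same law as for $\mathcal L$, for all finite families $(x_a,f_a)$.

Then $\mathcal M$ is the restriction of a directed landscape.

The proof has two parts. We first follow the level lines of the BM score and show that each seed acts as a Poisson point followed by a gap $g/2$. We then restore the correlations, using the scarcity of nearly optimal cells.

Throughout, $n$ is large. We write $Y\lesssim Z$ if $Y\le\Lambda^CZ$ with an absolute exponent $C$ that does not depend on $A$. A quantity is *negligible* if it is smaller than every negative power of $n$. An event holds with overwhelming probability (w.o.p.) if its complement has negligible probability. Put $\nu=n/\sqrt k$. By (3),
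$$k\ge\Lambda^A,\qquad \Lambda^{A/2}\le\nu\le\Lambda^{-2A}k^{3/2}.\tag{4}$$

We begin with the waiting time. Let $H(u)=-\log P(X>u)$, $\psi(u)=H(u)-H(u-1)$ and $\varepsilon=\Lambda^2/k$.

**Lemma 1.** *We have $1/(4qk)\le\lambda\le1/k$, $0\le\theta\le4q^2$, and $1/(\Lambda k)\le\psi(u)\le2/k$ for $u\ge1$. For integers $u$,*
$$H(u)\le(1+\varepsilon)\lambda(u+\theta)\quad(u\ge0),\qquad H(u)\ge(1-\varepsilon)\lambda(u+\theta)\quad(u\ge q).\tag{5}$$

*Proof.* By stationarity, $e_u=P(X=u)$ is nonincreasing, with $e_1=1/k$. The first $4q^2$ windows include $4q$ disjoint ones, so
$$2q/k\le P(X\le4q^2)\le q/k+4q^2\lambda .$$
This gives the bounds on $\lambda$ and $\theta$.

Independence of disjoint windows gives $e_u\le P(X>u-q)/k$. By induction, $e_u\le(2/k)P(X\ge u)$. Hence $P(X>u-2q)=(1+O(q/k))P(X\ge u)$.

For $u\ge q$, let $E_u$ be the event that window $u$ is in $\mathcal P$ and the preceding $q-1$ windows are not. It has probability $\lambda$ and is independent of $\{X>u-2q\}$. Since $\{X=u\}=E_u\cap\{X>u-q\}$,
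$$0\le\lambda P(X>u-2q)-e_u\le k^{-1}P(u-2q<X\le u-q)=O(q/k^2)P(X\ge u).$$
For $u\le q$ we have $P(X\ge u)=1-O(q/k)$. Therefore $\psi(u)=(1+O(q^2/k))e_{\min(u,q)}$ for all $u\ge1$. Summing, and using $\sum_{u\le q}(e_u-\lambda)=\lambda\theta$, gives (5). ∎

In particular, $|g|\le\Lambda^2$ and $\nu/\Lambda\le N\le2\nu$. For $A$ large enough, (4) gives $N\to\infty$ and
$$Y\lesssim \nu/k+\nu^{2/3}/\sqrt k\quad\Longrightarrow\quad Y=o(N^{1/3}).\tag{6}$$

The level lines are described by a *layer model*. For each $r\in\mathbb Z$, take an independent Poisson process of points $(x,v)$, and call $v$ the height. In the *discrete* model the process lives on $\mathbb Z\times\{1,2,\dots\}$ and has intensity $\psi(v)$. The lowest height above each $x$ then has the law of $X$. In the *continuous* model it lives on $\mathbb R\times(0,\infty)$ and has constant intensity $\lambda'$.

A path selects one point $(x_r,v_r)$ from each of the layers $l+1,\dots,m$. Its least possible cost is
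$$T(d,l;d',m)=\min\Big\{\sum_{r=l+1}^m v_r+\frac12\sum_{r=l}^m|x_{r+1}-x_r|\Big\},\qquad x_l=d,\quad x_{m+1}=d'.$$
We write $T$ in the discrete model and $T^{\lambda'}$ in the continuous one. Ties are broken using independent uniform marks on the points. For $z=(z_1,z_2)$, put $d(z)=z_1-z_2$ and $h(z)=(z_1+z_2)/2$.

The next lemma is a form of the Markov property of level lines that underlies the couplings of [8,11].

**Lemma 2.** *Take finitely many lattice points $z_a,z'_b$ and integers $l_a,m_b$, with $l_a<m_b$ for all $a,b$. In the BM model, the probability that $L(z_a,z'_b)\ge m_b-l_a$ for some $a,b$ equals the probability that, for some $a,b$,*
$$T(d(z_a),l_a;d(z'_b),m_b)+(q-1)(m_b-l_a)\le h(z'_b)-h(z_a).$$
*The same holds for Poisson points of intensity $\lambda'$ and real endpoints, with $T^{\lambda'}$ in place of $T$ and without the term in $q-1$.*

*Proof.* Let $U_r$ be the set of lattice points $z$ such that $z\ge z_a$ and $l_a+L(z_a,z)\ge r$ for some $a$. These sets decrease in $r$. The set $U_r$ is a union of upper quadrants, based at the $z_a$ with $l_a\ge r$ and at the upper corners of the seeds starting in $U_{r-1}$.

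A seed that reads a cell inside $U_{r-1}$ has its upper corner in $U_{r-1}+(1,1)$. It cannot supply a minimal point of any $U_{r'}$ with $r'<r$. Changing the cells inside $U_{r-1}$ therefore leaves all these sets unchanged. Each set has finitely many corners, and so takes countably many values. It follows that, given $(U_{r'})_{r'<r}$, the cells inside $U_{r-1}$ are independent and uniform.

Let $F_r(d)$ be the least value of $h$ on the diagonal $d$ in $U_r$. With fresh independent copies $X_{r,x}$ of $X$, we obtain
$$F_r(d)=\min\Big\{\min_x\big[F_{r-1}(x)+q-1+X_{r,x}+\tfrac12|d-x|\big],\ \min_{a:\,l_a\ge r}\big[h(z_a)+\tfrac12|d-d(z_a)|\big]\Big\}.$$
Iterate this recursion from $r=\min_a l_a$. By the triangle inequality, starting from $z_a$ before level $l_a$ is never better than starting at level $l_a$. The event in question is that $F_{m_b}(d(z'_b))\le h(z'_b)$ for some $b$, so the claim follows.

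For Poisson points, use the strong Markov property of the Poisson process in the same way. The map $z\mapsto(d(z),h(z)-F_{r-1}(d(z)))$ preserves area, so it turns the points inside $U_{r-1}$ into a continuous layer. ∎

Discrete and continuous layers can be matched accurately except at very small heights and very short steps. Call layer $r$ *tight* if the optimal path has $v_r\le\Lambda^2$ or $|x_r-x_{r-1}|\le2$. We bound the number of tight layers by a multivalued map argument of the kind used in percolation.

**Lemma 3.** *Suppose $m-l\le\Lambda\nu$ and $|d-d'|\le n$. In the discrete model, and in the continuous model with $\lambda/2\le\lambda'\le2\lambda$, the expected number of tight layers is $\lesssim1+n/k$.*

*Proof.* All intensities lie in $[1/(\Lambda k),2/k]$. Choosing in each layer the lowest point with $|x-d|\le\sqrt k$ shows that the optimal cost is $\lesssim n$, both in mean and w.o.p. A path of cost at most $n^2$ stays in the region $|x-d|\le2n^2$, $v\le n^2$.

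Call a step from $(x,v)$ to a point $(x',v')$ of an adjacent layer *thin* if $v'(|x-x'|+1)<k/\Lambda$. Within the region, the thin steps from a given point have total intensity $O(\log n/\Lambda)$. By a first moment bound, w.o.p. there is no run of $\Lambda$ thin steps in either direction of the layer index. Let $\Omega$ be the event that this holds and that the optimal cost is at most $n^2$.

Fix $r$ at distance more than $\Lambda+1$ from $l$ and $m$. Let $C_r$ be $\sqrt k$ plus the cost of the part of the optimal path from layer $r-\Lambda-1$ to layer $r+\Lambda$. Then $\sum_rEC_r\lesssim n$.

On $\Omega$, follow the path forward from $r$ and backward from $r-1$ until the first step that is not thin. These steps end in layers $r^+\le r+\Lambda$ and $r^-\ge r-\Lambda-1$. Let $I$ be the cost between these layers, excluding their two heights. Define a power of two $D$ and an integer $w$ by
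$$D\le I+\sqrt k<2D,\qquad w=\lfloor k/(16\Lambda D)\rfloor .$$
Then $v_{r^\pm}\ge4w$ and $w\le D/(4\Lambda)$. Among the four points of the path in layers $r^-,r-1,r,r^+$, call those of height at least $4w$ *pins*.

Let $\mathcal E$ be the event that $\Omega$ holds, $r$ is tight, and $r^\pm$, $D$ and the layers of the pins have prescribed values. There are $\lesssim1$ possible prescriptions. We claim that, up to a negligible term,
$$P(\mathcal E)\lesssim (D/k)\,P(C_r\ge D/2).\tag{7}$$
This is immediate if $w=0$, since then $D/k>1/(16\Lambda)$.

If $w\ge1$, choose $u\in\{0,\dots,w-1\}$. Lower every pin by $2w$, and translate the path's point in layer $r$ by $(u,u)$. This translation makes no path cheaper, and it raises any cost by at most $2u$. If there are $j$ pins, the cost of the old optimal path falls by more than $2w(j-1)$. The cost of a path missing a pin falls by at most $2w(j-1)$. Hence the new optimal path visits every pin. Its cost between $r^-$ and $r^+$ is at least $I-4w$, so the new configuration has $C_r\ge D/2$.

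We count the ways to undo this operation. The new optimal path identifies the pins. Each remaining one of the four points has height at most $5w$ and lies within horizontal distance $5D$ of the pin in layer $r^-$. Such a window has total intensity $O(1/\Lambda)$, so w.o.p. every such window meeting the region contains at most $\Lambda$ points. Exceptional configurations contribute a negligible amount, by Cauchy–Schwarz. Once the four points are known, tightness leaves at most $\Lambda^2+5$ values of $u$.

By the Mecke formula, $P(\mathcal E)$ is an integral over the positions of the four points. Our operation translates these positions and changes their joint intensity by a factor of at most $(2\Lambda)^4$. Summing over $u$ gives $wP(\mathcal E)\lesssim P(C_r\ge D/2)$, up to a negligible term. This proves (7).

The right side of (7) is at most $2EC_r/k$. Sum over the prescriptions and over $r$, and add the $O(\Lambda)$ layers near the ends. ∎

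**Lemma 4.** *Fix a bounded number of integer quadruples $(d,l;d',m)$ as in Lemma 3. There is a deterministic $\Delta\lesssim\sqrt\nu+n/k$ such that each of the two inequalities*
$$T^{(1+\varepsilon)\lambda}-\Delta\ \le\ T+(\theta-\tfrac12)(m-l)\ \le\ T^{(1-\varepsilon)\lambda}+\Delta\tag{8}$$
*holds, under a suitable coupling, for all the quadruples with probability tending to one.*

*Proof.* Give every point two independent variables $V,V'$, uniform on $(-\frac12,\frac12)$.

For the first inequality, move each discrete point $(x,v)$ to $(x+V,\,v+\theta-\frac12+V')$. The image is a horizontally homogeneous Poisson process. Its intensity per unit width below height $y$ is $\widetilde H(y-\theta)$, where $\widetilde H$ interpolates $H$ linearly and vanishes on negative arguments. By (5), this is at most $(1+\varepsilon)\lambda y$. Replacing each height $y$ by $\widetilde H(y-\theta)/((1+\varepsilon)\lambda)$ thus lowers the points and produces the continuous model of intensity $(1+\varepsilon)\lambda$.

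For the second inequality, start from the continuous model of intensity $(1-\varepsilon)\lambda$. Replace $x$ by the integer nearest to $x+V$, and $v$ by $\max(q,\lceil v-\theta+V'\rceil)$. Above each integer, the intensity up to height $u$ is zero for $u<q$ and equals $(1-\varepsilon)\lambda(u+\theta)$ for $u\ge q$. The lowest heights are independent, and by (5) they stochastically dominate $X$.

In both cases, evaluate the image of the path that was optimal before the move. This path is independent of the variables $V,V'$. The horizontal displacements are centered and bounded by $1$. In a layer that is not tight, $|x_r-x_{r-1}|$ changes linearly in these displacements. The vertical displacement in such a layer is within $1$ of its mean, which is $\theta-\frac12$ for the first move and $\frac12-\theta$ for the second.

The change in cost is therefore $\pm(\theta-\frac12)(m-l)$, plus a centered sum of variance $O(m-l)$, plus $O(\Lambda^2)$ for each tight layer and $O(1)$ for the last step. Chebyshev's inequality, Markov's inequality and Lemma 3 give (8). ∎

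We can now prove the theorem for the BM model. Fix $s<t$ and finitely many reals $x_a,f_a,y_b,f'_b$. Take $z_a=z(x_a,s)$, $z'_b=z(y_b,t)$ and
$$l_a=\lfloor2Ns+2N^{2/3}x_a+N^{1/3}f_a\rfloor,\qquad m_b=\lfloor2Nt+2N^{2/3}y_b+N^{1/3}f'_b\rfloor .$$
Consider the probability that $L(z_a,z'_b)\ge m_b-l_a$ for some $a,b$. Apply Lemma 2, then (8), then the Poisson part of Lemma 2, noting that $q-\frac12-\theta=g/2$. Up to $o(1)$, our probability lies between the corresponding probabilities for Poisson points of intensities $(1\pm\varepsilon)\lambda$, with endpoints
$$z_a-\tfrac12gl_a(1,1),\qquad z'_b-(\tfrac12gm_b\mp\Delta)(1,1).$$

Rescale to unit intensity. By (1), $\sqrt\lambda\,(n-gN)=N$. The endpoints therefore become $(sN+2x_aN^{2/3},sN)$ and $(tN+2y_bN^{2/3},tN)$, up to errors
$$O\big(\varepsilon N+\sqrt\lambda\,(1+|g|N^{2/3}+\Delta)\big).$$
These errors are $o(N^{1/3})$ by (6). Since the $f'_b$ are arbitrary, (I) shows that the vector
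$$\Big(\max_a\,[f_a+\mathcal L_n(x_a,s;y_b,t)]\Big)_b$$
converges in law to the same expression for $\mathcal L$.

In particular, each value of $\mathcal L_n$ is tight. Take a subsequential limit on a countable dense set containing any prescribed arguments. We have just verified the third condition of (II). The first follows by concatenating chains. The second holds because different time intervals use different rows. This proves the theorem for the BM model.

We turn to the word model. In the *mixed model* with parameter $\rho\in[0,1]$, each cell independently carries $\alpha_i-\beta_j$ with probability $\rho$, and a fresh uniform value otherwise. Its law is invariant under transposition.

Regard cells as edges between columns and rows. The values on any forest of cells are independent and uniform, as one sees by removing leaves. The union of two diagonals is a forest. Hence two squares that read disjoint sets of cells are seeds independently.

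Very flat or very steep parts of a chain may leave no room for another seed. To deal with this we add auxiliary objects, which will be removed at the end. Put $K=\lfloor k/(2\Lambda^6)\rfloor$. *Needles* are horizontal and vertical segments of length $K$. Their initial points form two independent Poisson processes of intensity $1/k$, independent of the cells. Seeds and needles together are *tiles*. A needle counts as a degenerate rectangle, and $L^+$ denotes the greatest length of a chain of tiles.

A *box* is a lattice rectangle with sides between $n/B$ and $Bn$, for a fixed $B$. The next two lemmas concern a given box and hold uniformly in $\rho$.

**Lemma 5.** *Let $S$ be a deterministic horizontal strip of height $b$. Let $\mathcal F$ be generated by $\alpha$ and the tiles not meeting the interior of $S$. Choose, $\mathcal F$-measurably, $m$ rectangles of size $a\times b$ in $S$ and in the box, with disjoint interiors. If $ab\ge k\Lambda^{-3}$ and $mab\ge k\Lambda^4$, then w.o.p. one of them contains a tile. The transposed statement also holds.*

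*Proof.* If $\max(a,b)\ge2K$, the number of needles in the rectangles is conditionally Poisson with mean at least $mab/(2k)$, which suffices.

Otherwise $a,b\ge\Lambda^3$. Group the rows and columns into blocks of $q$. For a set $J$ of column blocks, let $\pi(J)$ be the conditional probability, given $\alpha$, that a fixed row block forms a seed with some block of $J$.

Add the blocks of $J$ one at a time. Each increment of $\pi$ lies in $[0,1/k]$. Given the letters of the earlier blocks, its mean is $(1-\pi)/k$. The Azuma–Hoeffding inequality therefore gives
$$P\big(\pi(J)<\min\{\tfrac12,|J|/(4k)\}\big)\le e^{-|J|/8}.$$
At most $(Bn)^j$ sets $J$ are disjoint unions of $j$ runs of $\Lambda$ consecutive blocks. So w.o.p. $\pi(J)\ge\min\{\frac12,|J|/(4k)\}$ for all such sets at once.

Our rectangles span such a set with $|J|\ge ma/(2q)$, and they span at least $b/(2q)$ row blocks. Given $\alpha$, these row blocks are independent of each other and of $\mathcal F$. The conditional probability of finding no seed is thus at most $\exp(-b\pi(J)/(2q))\le e^{-\Lambda}$. ∎

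Apply Lemma 5 with $m=1$ to all sufficiently large rectangles with corners in $n^{-1}\mathbb Z^2$. Then w.o.p. every rectangle in the box of area at least $4k\Lambda^4$ contains a tile. Subdividing along the diagonal, we find that w.o.p., for all $j$,
$$\text{every rectangle in the box of area at least }4j^2k\Lambda^4\text{ contains a chain of }j\text{ tiles.}\tag{9}$$

For a rectangle $Q=[Q^-,Q^+]$ in the box $[z,z']$, possibly a single point, define its *deficit* by
$$\delta(Q)=L^+(z,z')-L^+(z,Q^-)-L^+(Q^+,z').$$
Shrinking $Q$ cannot increase the deficit. Let $M_{ij}=1$ if the cell $(i,j)$ lies in the box and has deficit at most $25$, and let $M_{ij}=0$ otherwise.

**Lemma 6.** *W.o.p. the operator norm of $M$ satisfies $\|M\|\lesssim\sqrt k$.*

*Proof.* We first cover the points of small deficit by dilates of dyadic rectangles.

A *step* of a chain is the rectangle spanned by the upper corners of two consecutive tiles. The set $\{(x,y)\in[0,Bn]^2:xy<k/\Lambda\}$ has area $O(k\log n/\Lambda)$. The same bound holds for the number of possible next seed corners in a translate of this set. The seeds of a chain use disjoint rows and columns, so their probabilities multiply. The expected number of chains with $\Lambda$ steps, all of area below $k/\Lambda$, is therefore at most $O(n^2)(C\log n/\Lambda)^\Lambda$. Assume that no such chain exists and that (9) holds.

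Let $p$ be a point with $\delta(p)\le25$. Concatenate optimal chains from $z$ to $p$ and from $p$ to $z'$. By (4) and (9), one side of $p$ has at least $\Lambda+1$ tiles. The $\Lambda+1$ nearest ones on that side produce a step $R$ of area at least $k/\Lambda$. Deleting the one tile of the chain in $R$ shows that $\delta(R)\le26$.

Let $R'$ be the smallest rectangle containing $R$ and $p$. It contains at most $\Lambda+1$ tiles of our chain, and the others precede or follow it. No chain in $R'$ can therefore be longer than $\Lambda+26$. By (9), the area of $R'$ is at most $5k\Lambda^6$.

Choose a product of dyadic intervals $Q\subset R$ whose sides are at least a quarter of those of $R$. Then
$$\delta(Q)\le26,\qquad k/(16\Lambda)\le\operatorname{area}(Q)\le5k\Lambda^6.\tag{10}$$
Each side of $R'$ is at most $80\Lambda^7$ times the corresponding side of $Q$. Thus $p$ lies in $Q^*$, the concentric dilate of $Q$ by the factor $\Lambda^8$. Only $O(\log^2n)$ shapes $a\times b$ of $Q$ are possible.

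Next, fix a shape and a horizontal dyadic strip of height $b$. We claim that w.o.p. at most $W=\Lambda^{189}$ of its dyadic rectangles satisfy (10). If the strip has more than $W$ rectangles in the box, select the $W$ with the largest values of $L^+(z,Q^-)+L^+(Q^+,z')$. This selection depends only on tiles outside the strip.

Cut each selected rectangle into $27\times27$ equal parts. In round $j=1,\dots,27$, split the surviving rectangles into groups of $\Lambda^7$ and apply Lemma 5 to their $j$th diagonal parts. W.o.p. each group has a member whose part contains a tile, and we keep one such member. After 27 rounds we have a rectangle containing a chain of 27 tiles, so its deficit is at least 27. Every unselected rectangle has at least this deficit. This proves the claim. By a union bound it holds w.o.p. for all shapes and all horizontal and vertical strips.

Finally, consider the union of the $Q^*$ over the rectangles of one shape that satisfy (10). Its horizontal sections have length $\lesssim a$, and its vertical sections have length $\lesssim b$. By Schur's test, its indicator is an integral kernel of $L^2$ norm $\lesssim\sqrt{ab}\lesssim\sqrt k$. The sum of these kernels over all shapes dominates the indicator of the cells with $M_{ij}=1$. The kernel given by that indicator has norm $\|M\|$. ∎

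We now use a Lindeberg-type interpolation, in the spirit of [17]. Because $\alpha_i$, $\beta_j$ and $\alpha_i-\beta_j$ are pairwise independent, only a third difference survives.

**Lemma 7.** *Let $\mathbf L^+$ be the vector of optimal tile counts in a fixed number of boxes. If $\varphi$ is $1$-Lipschitz for the maximum norm, then*
$$\big|E_{\rm word}\,\varphi(\mathbf L^+)-E_{\rm BM}\,\varphi(\mathbf L^+)\big|\lesssim\nu/k.$$

*Proof.* Let $M$ now be the entrywise maximum of the matrices of these boxes. It is supported on $O(n)$ rows and columns, and it still satisfies Lemma 6.

The derivative of $E_\rho\varphi(\mathbf L^+)$ is a sum over cells. The term for $(i,j)$ is the difference between the expectations with that cell carrying $\alpha_i-\beta_j$ and carrying a fresh value.

Fix $(i,j)$. Let $\Phi(x,a,b)$ be $\varphi(\mathbf L^+)$ when this cell has value $x$ and all other cells are computed with $\alpha_i=a$ and $\beta_j=b$. Take $a,b,a',b',x'$ independent and uniform, and put $x=a-b$. Seven of the eight triples in $\{x,x'\}\times\{a,a'\}\times\{b,b'\}$ are uniform on $G^3$. The exception is $(x,a,b)$. The term for $(i,j)$ therefore equals $E\Gamma$, where $\Gamma$ is the alternating sum of $\Phi$ over these eight triples. Changing one cell changes each score by at most one, so $|\Gamma|\le4$.

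If $\Gamma\ne0$, then in each of the three directions of the cube some score changes along an edge. At the end with the larger score, an optimal chain uses a seed that is absent at the other end. We thus find squares $\sigma_1,\sigma_2,\sigma_3$ that read cells
$$(i,j),\qquad (i,j')\ \text{ with }j'\ne j,\qquad(i',j)\ \text{ with }i'\ne i,$$
respectively. Each is a seed on an optimal chain in one of the eight configurations. Given $i'$ and $j'$, there are $O(q^3)$ choices of the squares and configurations.

Remove all seeds that use a column within distance $q-1$ of $i$ or $i'$, or a row within distance $q-1$ of $j$ or $j'$. The remaining tiles are the same in all eight configurations and in the original mixed model. They are independent of all the variables read by the three squares.

Each of the four bands meets at most three seeds of a chain, so any chain loses at most 12 tiles. Each of the three cells had deficit at most $1$ in some box and configuration. Its deficit is thus at most $13$ after the removal. This condition on the remaining tiles implies a deficit of at most $25$ in the original mixed model, so it implies $M_{ij}M_{ij'}M_{i'j}=1$.

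Suppose first that $|i-i'|\ge2q$ and $|j-j'|\ge2q$. Then the rows of $\sigma_2$ are not used by the other two squares, and neither are the columns of $\sigma_3$. The three squares are seeds in their chosen configurations with probability $k^{-3}$.

Suppose instead that $|j-j'|<2q$. Repeat the argument with only $\sigma_1$, $\sigma_2$ and their bands. These squares lie on different diagonals, so both are seeds with probability $k^{-2}$. The use of resampled letters only splits vertices of their forest and does not affect this probability. There are $O(q)$ such $j'$. The case $|i-i'|<2q$ is symmetric.

By independence and a union bound,
$$\Big|\frac d{d\rho}E_\rho\varphi\Big|\lesssim k^{-2}E\sum_{i,j}M_{ij}+k^{-3}E\sum_{i,j,i',j'}M_{i'j}M_{ij}M_{ij'} .$$
The two sums are $\mathbf 1^{\mathsf T}M\mathbf 1=O(n\|M\|)$ and $\mathbf 1^{\mathsf T}MM^{\mathsf T}M\mathbf 1=O(n\|M\|^3)$. Since $\|M\|=O(n)$ always, Lemma 6 shows that the right side is $\lesssim nk^{-3/2}=\nu/k$. Integrate over $\rho$. ∎

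It remains to remove the needles. We use Talagrand's inequality [18] in the following form. Let $Z$ be a nonnegative integer function of independent variables, each of which affects it by at most one. Suppose that $Z\ge j$ can always be certified by the values of $2qj$ variables. Then
$$P(|Z-EZ|\ge y)\le C\exp\Big(-\frac{y^2}{Cq(EZ+y)}\Big).\tag{11}$$

**Lemma 8.** *For each of the word and BM models there is a number $\gamma$ such that w.o.p. the following hold.*

1. *$|L_n-\gamma n|\le2\Lambda\sqrt\nu$.*
2. *In a given box with sides $a,b$, every chain of at least $\gamma(a+b)/2-\Lambda^2\sqrt\nu$ tiles has $\lesssim\nu/k$ needles.*

*Proof.* Let $L_{a,b}$ be the score without needles in an $a\times b$ lattice rectangle. It satisfies (11), the variables being the letters in the word model and the rows in the BM model. If $a+b\le m$, then $P(L_{a,b}\ge j)\le\binom mj^2k^{-j}$. Hence $EL_{a,b}=O(m/\sqrt k)$ for $m\ge n$.

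The function $F(m)=\max_{a+b=m}EL_{a,b}$ is superadditive. Put $\gamma=2\lim F(m)/m$, so that $EL_{a,b}\le\gamma(a+b)/2$. By pairwise independence and Chebyshev's inequality, a square of side $q\lceil\sqrt{2k}\rceil$ contains a seed with probability at least $\frac12$. Thus $\gamma\ge1/(\Lambda\sqrt k)$.

For the first claim we use a doubling argument, as in the work of Alexander and Rhee [19]. Cutting a chain at a lattice point of the middle antidiagonal loses at most one seed. By (11) and a union bound over the cut point,
$$F(2m)\le2F(m)+C\big(qmk^{-1/2}\log m\big)^{1/2}\qquad(m\ge n).$$
Iteration gives $2F(n)\ge\gamma n-\Lambda\sqrt\nu$. Concatenating a rectangle with its transpose gives $EL_n\ge2F(n)$. The first claim now follows from (11).

For the second claim, consider a chain with $j\ge1$ needles. Necessarily $j\le2Bn/K\le\nu$. Each needle spans $K-1$ whole columns or rows that no other tile of the chain uses. Delete them. There are at most $(2Bn)^j$ possible deletions. Each fixed deletion leaves an array with the law of the same model, and the seeds of the chain survive in it.

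Apply (11) with $y=\Lambda\sqrt{\nu j}$. The failure probability is at most $C\exp(-j\log^2n/C)$, which permits a union bound. So w.o.p., for all $j\ge1$, every chain with $j$ needles has length at most
$$j+\tfrac12\gamma\big(a+b-j(K-1)\big)+\Lambda\sqrt{\nu j}.$$
We have $\gamma(K-1)/2-1\ge\Lambda^{-8}\sqrt k$. A chain as in the second claim therefore satisfies $j\Lambda^{-8}\sqrt k\le2\Lambda^2\sqrt{\nu j}$, which gives $j\le4\Lambda^{20}\nu/k$. ∎

We finish the proof of the theorem. Lemma 8 gives $L^+_n=\gamma n+O(\Lambda\sqrt\nu)$ w.o.p. in each model. By Lemma 7, the two values of $\gamma n$ differ by $O(\Lambda\sqrt\nu)$. By the BM case of the theorem, both equal $2N+O(\Lambda\sqrt\nu)$. For the box $[z(x,s),z(y,t)]$, with sides $a,b$, it follows from (1) and (6) that in both models
$$\tfrac12\gamma(a+b)=2N(t-s)+2N^{2/3}(y-x)+O(\Lambda\sqrt\nu).\tag{12}$$

Let $\mathcal L_n^+$ be defined by (2) with $L^+$ in place of $L$, and fix finitely many arguments. In the BM model, $\mathcal L_n^+\ge\mathcal L_n$ and $\mathcal L_n$ is tight. By (12), the second part of Lemma 8 applies to optimal chains with probability tending to one. With (6), this gives $\mathcal L_n^+-\mathcal L_n\to0$ in probability. Hence $\mathcal L_n^+$ converges to $\mathcal L$ in the BM model.

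Lemma 7 and (6) transfer this convergence to $\mathcal L^+_n$ in the word model. In particular $\mathcal L_n^+$ is tight there. So (12) and Lemma 8 apply once more and give $\mathcal L_n^+-\mathcal L_n\to0$ in probability in the word model. This completes the proof. ∎

The link between alignment and random matrices found in [8] thus holds for actual uniform random sequences, even over a fixed alphabet, when the seeds are as rare as (3) requires. The seed rule enters the limit only through $\lambda$ and $g$. The theorem does not cover unequal letter frequencies, or a seed rule that stays fixed as $n$ grows. The exponent $1/2$ in (3) is where the comparison error $nk^{-3/2}$ reaches the size of the fluctuations, and we do not claim that Tracy–Widom behavior ends there.

---

[1] G. Benson, A. Levy and R. Shalom, *Longest common subsequence in k-length substrings*, arXiv:1402.2097.

[2] B. Ma, J. Tromp and M. Li, Bioinformatics **18**, 440 (2002).

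[3] V. Chvátal and D. Sankoff, J. Appl. Probab. **12**, 306 (1975).

[4] M. Kiwi, M. Loebl and J. Matoušek, Adv. Math. **197**, 480 (2005).

[5] C. Houdré and Ü. Işlak, *A central limit theorem for the length of the longest common subsequences in random words*, arXiv:1408.1559.

[6] T. Seppäläinen, Ann. Appl. Probab. **7**, 886 (1997).

[7] J. Boutet de Monvel, Eur. Phys. J. B **7**, 293 (1999).

[8] S. N. Majumdar and S. Nechaev, *Exact asymptotic results for a model of sequence alignment*, arXiv:q-bio/0410012.

[9] K. Johansson, Commun. Math. Phys. **209**, 437 (2000).

[10] V. B. Priezzhev and G. M. Schütz, J. Stat. Mech., P09007 (2008).

[11] A.-L. Basdevant and L. Gerin, *Longest increasing paths with gaps*, arXiv:1805.09136.

[12] J. Baik, P. Deift and K. Johansson, J. Amer. Math. Soc. **12**, 1119 (1999).

[13] D. Dauvergne and B. Virág, *The scaling limit of the longest increasing subsequence*, arXiv preprint (2021).

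[14] D. Dauvergne, J. Ortmann and B. Virág, Acta Math. **229**, 201 (2022).

[15] D. Dauvergne and L. Zhang, *Characterization of the directed landscape from the KPZ fixed point*, arXiv:2412.13032, version of December 2026.

[16] D. Aldous, *Probability Approximations via the Poisson Clumping Heuristic* (Springer, 1989).

[17] S. Chatterjee, Ann. Probab. **34**, 2061 (2006).

[18] M. Talagrand, Publ. Math. IHÉS **81**, 73 (1995).

[19] K. S. Alexander, Ann. Appl. Probab. **4**, 1074 (1994); W. T. Rhee, Ann. Appl. Probab. **5**, 44 (1995).
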